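# On Adding and Deleting Heavily Weighted Equations in Least Squares Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The method of weighting imposes a constraint on a least squares problem by appending it as a very heavy equation. We show that equations of any weight can be both added and deleted stably, without pivoting and without refactoring. With $n$ unknowns and at most $m$ equations, each change costs $O(n^2\log(2m/n))$ operations in the worst case. Whenever the system is overdetermined, the computed solution is exact for a problem in which each *current* equation, right-hand side included, is perturbed by at most $\varepsilon$ times *its own* norm. For $t$ changes and failure probability $\xi$, a precision of $\log_2(1/\varepsilon)+O(\log(mt/\xi))$ bits suffices, regardless of the weights, the conditioning, and the deleted equations. The method is randomized. We assume that the changes do not depend on its random numbers and that there is no overflow or underflow. The analysis also shows that, after a random preprocessing of the rows, the standard systolic QR array is row-wise stable in any row order.

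## 1. Introduction

We are concerned with the problem

$$(1.1)\qquad \min_{x\in R^n}\ \sum_i (a_i^Tx-b_i)^2$$

when equations are repeatedly inserted and deleted. Put $N=n+1$ and identify equation $i$ with the nonzero row $z_i^T=[a_i^T,\,b_i]$. Weights are absorbed into the rows, whose norms may therefore differ by any amount. Call $\hat x$ an *$\varepsilon$-solution* if it is the unique least squares solution of equations $\hat z_i$ that satisfy

$$(1.2)\qquad \|\hat z_i-z_i\|\le\varepsilon\|z_i\|\qquad\text{for every equation currently present.}$$

Unmarked norms are 2-norms.

Our motivation is the equality constrained (LSE) problem of minimizing $\|Ax-b\|$ subject to $Bx=d$. The method of weighting treats it by appending the rows $\mu[B,\,d]$ to $[A,\,b]$, with $\mu$ large. Van Loan [22] turned to this method partly because of a beam-forming problem in which $A$ is fixed, $B$ keeps changing, and the work is to be done on a systolic array [14]. Such a setting raises two difficulties.

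The first is pivoting. The row-wise error bounds of Powell and Reid [20] and Cox and Higham [8, 9] require column interchanges and a suitable row order, and they contain a growth factor whose bound is exponential in $n$. The arrays cannot interchange columns, and a column order that suits one $B$ need not suit the next. Van Loan therefore keeps $\mu$ moderate and corrects the solution iteratively, at a rate that depends on the data; see also [6]. Givens methods for a fixed weighted problem are studied in [1, 5].

The second difficulty is that the rounding errors caused by a heavy equation remain after it is deleted. Consider the two rows

$$(1,\ \mu),\qquad (1,\ \theta),\qquad |\theta|\le1 .$$

If $\mu$ is large enough, the Givens QR factors computed with rounding to nearest do not depend on $\theta$. No procedure that works from these factors can delete the first row and recover the second.

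The known error bounds for deletion reflect this. The $O(n^2)$ methods that use only the triangular factor have errors governed by the largest factor encountered so far [21]. Methods that keep the orthogonal factor [10, 19] or return to the data [7] cost at least order $mn$ per deletion, and their analyses are not row-wise. Finite precision results for inverse maintenance [15] need a word length that grows with the condition number. The only way we know to get (1.2) from earlier work is to refactor after each deletion.

We remove both difficulties. Our model of arithmetic is the usual one: the four operations and the square root have relative error at most $u$, and there is no overflow or underflow. The algorithm uses one Haar distributed orthogonal matrix and $N$ standard normal numbers per insertion. These are assumed to be available rounded to working precision.

**Theorem 1.1**

*There is an absolute constant $C$ with the following property. Let $m>n\ge1$, $t\ge1$, $0<\varepsilon,\xi<1$, and*

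$$(1.3)\qquad u\le\varepsilon\left(\frac{\xi}{mt}\right)^{C}.$$

*Suppose that at most $t$ insertions and deletions are presented one at a time, starting from the empty system, with at most $m$ equations present at once. Suppose that this sequence does not depend on the random numbers. Then Algorithms 3.1–3.3 use $O(mn)$ storage, $O(n^2\log(2m/n))$ operations for each change, and $O(n^2)$ operations for each solution. With probability at least $1-\xi$, every solution computed while more than $n$ equations are present is an $\varepsilon$-solution.*

Nothing is assumed about rank, conditioning, or row norms. The planes in which rotations are performed do not depend on the numerical data. The quadratic cost is probably near the best possible, since Jiang, Peng and Weinstein [16] give a conditional $n^{2-o(1)}$ lower bound for least squares under insertions and deletions. The constant $C$ that we obtain is large; see §6.

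The idea is to attach every rounding error to individual equations, so that an equation takes its error along when it leaves. We store the orthogonal factor as Givens rotations in a reduction tree of the kind used in [12]. An equation is moved through the tree by *turnovers*, the refactorizations of three rotations used in core-chasing algorithms [2]. In §2 we prove that a chain of turnovers is stable in a mixed relative sense, modelled on the Fernando–Parlett analysis of the qd algorithm [13]. The updating scheme is given in §3. In §4 we show that relative errors in rotations are row-wise errors in the data, provided certain projectors are bounded.

In §5 these projectors are bounded by mixing the columns randomly, as in the randomized URV factorization [3, 11], and by adding a little noise, a device used for eigenvalue problems in [4]. Constraints, systolic arrays, and unlimited sequences of changes are discussed in §6. All constants implied by $O(\cdot)$ are absolute.

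## 2. A Relatively Stable Way to Reorder Rotations

The rotation $(c,s)$ in the plane of two rows $(y,y')$ replaces them by $(cy+sy',\,-sy+cy')$. A second rotation is *within $\eta$* of $(c,s)$ if it is a positive multiple of $(c,e^{\theta}s)$ for some $|\theta|\le\eta$. This notion obeys the triangle inequality. For small $\eta$, being within $O(\eta)$ is the same as having $c$ and $s$ each change by a factor $1+O(\eta)$. In particular, only the identity is within $\eta$ of the identity.

In the computer, a rotation is an explicitly normalized pair, so that $\hat c^2+\hat s^2=1+O(u)$. It stands for the exact rotation of which it is a positive multiple.

Take three rows $(r,y,y')$. Let $G_0,G_1,G_2$ be rotations $(c_i,s_i)$ in the planes $(y,y')$, $(r,y)$, $(r,y')$ respectively. Then

$$(2.1)\qquad W=G_2G_1G_0=\begin{bmatrix}c_1c_2& c_0s_1c_2-s_0s_2& s_0s_1c_2+c_0s_2\\ -s_1& c_0c_1& s_0c_1\\ -c_1s_2& -c_0s_1s_2-s_0c_2& c_0c_2-s_0s_1s_2\end{bmatrix}.$$

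A *turnover* rewrites this as $W=G_0'G_1'G_2'$, where $G_i'$ acts in the same plane as $G_i$. The latter product has first row $(c_1'c_2',\,s_1',\,c_1's_2')$ and second column $(s_1',\,c_0'c_1',\,-s_0'c_1')^T$. Thus we take

$$(2.2)\qquad s_1'=w_{12},\quad c_1'=\sqrt{w_{11}^2+w_{13}^2},\quad (c_2',s_2')=\frac{(w_{11},w_{13})}{c_1'},\quad (c_0',s_0')=\frac{(w_{22},-w_{32})}{c_1'} .$$

If $c_1'=0$ we take $G_0'=I$ and $(c_2',s_2')=(w_{33},-w_{31})$ instead.

If $c_0s_0s_1c_2s_2=0$, every entry of $W$ is a single product. Otherwise put $\tau_i=s_i/c_i$ for $i=0,2$, and note that

$$(2.3)\qquad w_{12}=c_0c_2(s_1-\tau_0\tau_2),\qquad w_{13}=c_0c_2(s_1\tau_0+\tau_2),\qquad w_{32}=-c_0c_2(\tau_0+s_1\tau_2).$$

The entry $w_{33}=c_0c_2(1-s_1\tau_0\tau_2)$ is needed only when $w_{13}=0$, which forces $s_1\tau_0\tau_2<0$. So cancellation can occur only in (2.3).

**Lemma 2.1**

*A turnover can be computed in $O(1)$ operations so that the results are within $O(u)$ of the exact turnover of three rotations that are within $O(u)$ of $G_0,G_1,G_2$.*

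**Proof**

It suffices to compute the needed entries of $W$, for suitably perturbed rotations, with relative errors $O(u)$. Zero entries are then recognized exactly, and (2.2) involves no cancellation. Single products, and sums of products of like sign, are computed accurately and are insensitive to the perturbations. This leaves (2.3). We first perturb $G_0$ and $G_2$ so that the computed $\tau_0$ and $\tau_2$ are exact.

If $s_1\tau_0\tau_2>0$, only $s_1-\tau_0\tau_2$ can cancel. Its computed value is $(1+O(u))(s_1-\tau_0\tilde\tau_2)$ with $\tilde\tau_2=\tau_2(1+O(u))$, and we perturb $G_2$ accordingly.

If $s_1\tau_0\tau_2<0$, only the last two expressions can cancel. Let $\alpha\ge\beta$ be the numbers $|\tau_0|,|\tau_2|$ in decreasing order. Apart from known signs, we must compute

$$\alpha-|s_1|\beta\qquad\text{and}\qquad |s_1|\alpha-\beta .$$

When $|\hat s_1|\le\frac12$, evaluate these as written. The first is at least $\alpha/3$ and is harmless. The second has relative error at most $u$ if $|s_1|$ is changed to $fl(|\hat s_1|\alpha)/\alpha$. This moves $G_1$ by $O(u)$.

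When $|\hat s_1|>\frac12$, compute $\chi=1-|s_1|$ as $c_1^2/(1+|s_1|)$ and evaluate

$$(\alpha-\beta)+\chi\beta\qquad\text{and}\qquad(\alpha-\beta)-\chi\alpha .$$

The first is a sum of nonnegative terms, each computed accurately. The computed value of the second is $(1+O(u))((\alpha-\beta)-\tilde\chi\alpha)$ with $\tilde\chi=\chi(1+O(u))$. The rotation with $|\tilde s_1|=1-\tilde\chi$, $\tilde c_1^2=\tilde\chi(2-\tilde\chi)$ and the original signs is within $O(u)$ of $G_1$. □

In a chain of turnovers, $G_0'$ becomes the next $G_0$. The next lemma shows that an error in this rotation can be passed along without amplification.

**Lemma 2.2**

*Let $\tilde G_0$ be within $\eta\le\frac14$ of $G_0$. There is a $\tilde G_2$ within $\eta$ of $G_2$ such that, in the exact turnover of $\tilde G_2G_1\tilde G_0$, the rotations $\tilde G_1',\tilde G_2'$ are within $O(\eta)$ of $G_1',G_2'$, and $\tilde G_0'$ is within $\eta$ of $G_0'$.*

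**Proof**

We may assume $c_0s_0\neq0$, since otherwise $\tilde G_0=G_0$. Let $\tilde\tau_0=e^\theta\tau_0$ with $|\theta|\le\eta$. In each case below, every needed entry of $W$ changes by a factor $e^{O(\eta)}$. That proves the claim for $G_1'$ and $G_2'$. It also shows that $G_0'$ is unchanged if $w_{22}w_{32}=0$. When $w_{22}w_{32}\ne0$ we must check that $\log|\tau_0'|$ changes by at most $|\theta|$, where

$$\tau_0'=-w_{32}/w_{22}=(c_2\tau_0+s_1s_2)/c_1 .$$

(i) If $s_1c_2s_2=0$, keep $G_2$. All entries are single products, and $\tau_0'$ is multiplied by $1$ or $e^\theta$.

(ii) If $s_1\tau_0\tau_2<0$, take $\tilde\tau_2=e^\theta\tau_2$. In (2.3) the first parenthesis has terms of like sign, and the other two are multiplied by exactly $e^\theta$. Hence $\tau_0'$ is multiplied by $e^\theta\tilde c_2/c_2$, which lies between $1$ and $e^\theta$.

(iii) If $\tau_0\tau_2/s_1>2$, keep $G_2$. The first parenthesis has relative change at most $2|e^\theta-1|$. The others have terms of like sign, and $\tau_0'$ is multiplied by a number between $1$ and $e^\theta$.

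(iv) If $0<\tau_0\tau_2/s_1\le2$, take $\tilde\tau_2=e^{-\theta}\tau_2$. The first parenthesis is unchanged and the others have terms of like sign. The product $\tau_0\tau_2$ is constant as $\theta$ varies. In terms of the current values,

$$\frac{d}{d\theta}\log|\tau_0'|=1-2\lambda+\frac{\tau_2^2}{1+\tau_2^2},\qquad \lambda=\frac{\tau_2^2}{\tau_0\tau_2/s_1+\tau_2^2}.$$

Since $\tau_2^2/(2+\tau_2^2)\le\lambda\le1$, this derivative lies in $[-1,1]$. □

By a *triangle* we mean an upper triangular matrix of order $N$, possibly singular. Let its rows be $r_1,\dots,r_N$, and let $y$ be a further row whose first $l-1$ entries vanish. An *$l$-sweep* of $y$ into the triangle is a sequence of rotations in the planes $(r_l,y),\dots,(r_N,y)$ that annihilates the remaining entries of $y$ in turn. An $(N+1)$-sweep is empty.

If *arbitrary* rotations in these planes are run backwards from a triangle and a zero row, they produce a triangle and a row with $l-1$ leading zeros. They are an exact $l$-sweep for those data. Perturbing rotations therefore never destroys the zero structure.

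Suppose a rotation in the plane $(y,y')$ is followed by an $l$-sweep of $y$ and then an $l$-sweep of $y'$. Rotations in disjoint planes commute, so the two sweeps may be interleaved. Turnovers on $(r_j,y,y')$ for $j=l,\dots,N$ then reverse the order of the sweeps and carry the extra rotation to the end. There it acts on two zero rows and is dropped. We call this a *chase*. It provides three kinds of *exchange*.

**(a)** An $l$-sweep and the following $l'$-sweep trade places. This is a chase from column $\max(l,l')$ that begins with the identity.

**(b)** A rotation $G$ in the plane $(y,y')$, an $l$-sweep of $y$, and an $(l+1)$-sweep of $y'$ are replaced by an $l$-sweep of $y'$ followed by an $l$-sweep of $y$. This is a chase in which the missing rotation in the plane $(r_l,y')$ is the identity.

**(c)** The reverse of (b). In column $l$ we are given $G_1G_2$, with planes as in (2.1), and we write it as $G_0'G_1'G$. Multiplication confirms that we may take

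$$(2.4)\qquad c_1'=c_1c_2,\quad s_1'=\sqrt{s_1^2+c_1^2s_2^2},\quad G=\frac{(s_1,\,c_1s_2)}{s_1'},\quad G_0'=\frac{(s_1c_2,\,-s_2)}{s_1'} .$$

If $s_1'=0$ we take $G=I$ and $G_0'=(c_2,0)$. The rotation $G_0'$ is then chased from column $l+1$, with the roles of $y$ and $y'$ interchanged.

**Theorem 2.3**

*An exchange costs $O(N)$ operations. If $Nu$ is sufficiently small, the computed rotations are within $O(Nu)$ of those produced by an exact exchange of rotations that are within $O(Nu)$ of the given ones.*

**Proof**

We construct the exact chase one column at a time. Suppose its travelling rotation enters a column within $\eta$ of the computed one. Initially $\eta=0$ in cases (a) and (b). In case (c) $\eta=O(u)$, because (2.4) is free of cancellation.

Lemma 2.1 gives an exact turnover whose six rotations are within $O(u)$ of the stored ones. Its incoming travelling rotation is within $\eta+O(u)$ of the one required. By Lemma 2.2 we can correct this, moving the four sweep rotations by $O(\eta+u)$. The outgoing rotation is then within $\eta+O(u)$ of the computed one. Thus $\eta$ grows additively and remains $O(Nu)$. □

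## 3. An Updating Scheme

Let $h\ge0$ be the least integer with $2^hN\ge m$, and take a complete binary tree of height $h$. Each node describes how to form a triangle.

* A leaf has a list of at most $N$ equations. They are swept in order into a zero triangle.
* An internal node sweeps the rows of its right child's triangle into its left child's triangle. Row $k$ is treated by a $k$-sweep, for $k=1,\dots,N$ in that order.

We store the rotations and the triangle $R$ of the root, but no other triangles. Initially the lists are empty, all rotations are the identity, and $R=0$.

Running all the rotations backwards in exact arithmetic, from $R$ and zero rows, defines a matrix $V$. We say that the stored data *represent* $V$. It has a row $v_i^T$ for each current equation and for each row of the leaves' initial triangles. We shall see that the latter rows remain exactly zero.

A change moves one equation $z$ between a leaf and the root. We say that $z$ is *last* at a node if the node's triangle is formed from its other equations and $z$ is then swept in. At an internal node, let $R_1$ and $R_2$ be the triangles that the left and right children form from the equations other than $z$. For $0\le k\le N$ we define two positions of $z$.

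* $P_k$: The first $k$ rows of $R_2$, then $z$, and then the other rows of $R_2$ are swept into $R_1$.
* $P_k'$: The first $k$ rotations of a sweep of $z$ into $R_2$ are applied. The $k$ modified rows, then the remainder of $z$ (by a $(k+1)$-sweep), and then the other rows of $R_2$ are swept into $R_1$.

Being last at the left child is position $P_0$. Being last at the right child is $P_N'$. Being last at the node itself is $P_N$. Moreover $P_0'=P_0$.

Exchange (a) connects $P_{k-1}$ and $P_k$ in either direction. Exchange (b) leads from $P_k'$ to $P_{k-1}'$, and exchange (c) leads back. So at most $2N$ exchanges move $z$ from last at a child to last at its parent, or conversely.

Choose once a Haar distributed orthogonal matrix $\Omega$ of order $N$, and set

$$(3.1)\qquad \delta=\frac{\varepsilon}{8}\sqrt{\frac{\xi}{tN}} .$$

**Algorithm 3.1** (insertion of $z_i$)

(a) Draw a fresh standard normal vector $g_i\in R^N$ and compute $v_i^\circ=\Omega^Tz_i+\delta\|z_i\|g_i$.

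(b) Sweep this row into $R$ by ordinary Givens rotations, using the identity when both entries are zero. It is now last at the root.

(c) Choose a leaf that has room, by a rule that ignores numerical values. Use exchanges to make the equation last at that leaf.

**Algorithm 3.2** (deletion)

(a) Use exchanges of kind (a) to make the equation last at its leaf.

(b) Use exchanges to make it last at the root.

(c) Run its sweep backwards from $R$ and a zero row. Keep the resulting triangle as the new $R$. Discard the resulting row and the sweep.

**Algorithm 3.3** (solution)

(a) Solve $R^Tw=\Omega^Te_N$ and $Ry=w$, where $e_N$ is the last unit vector.

(b) Let $\hat x$ consist of the first $n$ components of $-\Omega y/(w^Tw)$.

A change uses at most $2N(h+1)\le4m$ exchanges and $O(N^2)$ further operations. There are $O(mN)$ stored rotations. This proves the cost and storage claims of Theorem 1.1.

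## 4. Analysis of the Rounding Errors

Write the stored rotations in order of application. A *wire* is a row $y^T=q^TV$ of one of the intermediate matrices, where $q^T$ is the corresponding row of the product of the rotations applied so far. Its *flux* is the matrix $qy^T$, the part of $V$ that the wire carries.

The flux of a set of wires in one intermediate matrix is the sum of their fluxes. If the set forms the matrix $Y$ and has flux $\Phi$, then $\Phi^T\Phi=Y^TY$. A rotation preserves the total flux of its two wires, and a zero row has zero flux.

Call a positive semidefinite $N\times N$ matrix $H$ of rank $\rho$ *regular* if its leading block of order $\rho$ is nonsingular. For such an $H$ define

$$\Pi_j(H)=\begin{bmatrix}I&H_{11}^{-1}H_{12}\\0&0\end{bmatrix},\qquad H_{11}\text{ of order }\min(j,\rho).$$

In particular $\Pi_0=0$. If $U$ is a triangle with $U^TU=H$, then the rows of $U$ after the $\rho$th vanish, and $U\Pi_j(H)$ is $U$ with its rows after the $j$th set to zero. We obtain the following fact.

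$(4.1)\quad$ *If wires of flux $\Phi$ are rotated into a triangle and zero rows, and $H=\Phi^T\Phi$ is regular, then the first $j$ rows of the triangle have flux $\Phi\,\Pi_j(H)$.*

For a set $S$ of equations, let $V_S$ be $V$ with all other rows set to zero, and let $H_S=V_S^TV_S$. A *pattern* is a triple $(S,T,k)$ with $S$ and $T$ disjoint and $0\le k\le N$. Its flux and its Gram matrix are

$$(4.2)\qquad \Phi=V_S+V_T\Pi_k(H_T),\qquad H=\Phi^T\Phi=H_S+\Pi_k(H_T)^TH_T\,\Pi_k(H_T).$$

We associate the following patterns with a change that moves the equation $z$.

* At its leaf, $(S,\emptyset,0)$ and $(S\cup\{z\},\emptyset,0)$, where $S$ is any initial segment of the list with $z$ omitted.
* At each internal node on its path, $(S_1,S_2,k)$, $(S_1\cup\{z\},S_2,k)$ and $(S_1,S_2\cup\{z\},k)$ for all $k$. Here $S_1$ and $S_2$ are the equations other than $z$ below the left and right child.
* Together with any $(S,T,k)$ above, $(T,\emptyset,0)$ and $(S\cup T,\emptyset,0)$.

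There are $O(m)$ of these, and they do not depend on numerical values. For $K\ge1$, call $V$ *$K$-good* for the change if the rows of the leaves' initial triangles are zero and every one of these patterns has a regular Gram matrix $H$ with $\|\Pi_j(H)\|\le K$ for all $j$.

**Lemma 4.1**

*Let $V$ be $K$-good. Let $z$ be in any position at a node on its path, or partly swept into the root triangle. Every wire that enters or leaves a rotation at that node, or a rotation in the partial sweep of $z$, satisfies*

$$(4.3)\qquad |q_i|\,\|y\|\le4K^2\|v_i\|\qquad\text{for all }i .$$

**Proof**

A partial sweep can be completed by exact rotations without affecting the wires already present. Hence (4.1) applies to it as well.

We claim that the wires absorbed into the triangle, before or after any one of the sweeps in question, have the flux (4.2) of one of the patterns. This is clear at a leaf, and for a sweep of $z$ into $R_2$ or $R$. In position $P_k$ it follows from (4.1) applied to $R_2$.

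In position $P_k'$, the $k$ modified rows are the leading rows of a triangle for $S_2\cup\{z\}$. This gives the patterns $(S_1,S_2\cup\{z\},j)$ with $j\le k$. These $k$ rows and the remainder of $z$ together have the same flux as $z$ and the first $k$ rows of $R_2$. So the later patterns are $(S_1\cup\{z\},S_2,j)$ with $j\ge k$. The claim follows.

Now consider one sweep. Let $\Phi^-,H^-$ belong to the pattern before it and $\Phi,H$ to the pattern after it. By (4.1), row $j$ of the new triangle has flux $\Phi(\Pi_j(H)-\Pi_{j-1}(H))$, and similarly for the old triangle. The row being swept starts with flux $\Phi-\Phi^-$. By conservation, its flux after column $j$ is

$$\Phi\,(I-\Pi_j(H))-\Phi^-(I-\Pi_j(H^-)).$$

By (4.2), the $i$th rows of $\Phi$ and $\Phi^-$ have norm at most $K\|v_i\|$. The $i$th row of each flux above therefore has norm at most $4K^2\|v_i\|$. □

**Lemma 4.2**

*Suppose the wires entering and leaving a $2\times2$ rotation $G$ satisfy (4.3). Let $Y$ consist of the two entering rows. If $Y$ is changed by $\Delta Y$, where*

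$$(4.4)\qquad |\Delta Y|\le\eta\,|G|^T|G|\,|Y|\quad\text{entrywise},$$

*and the earlier rotations are held fixed, then each $v_i$ changes by at most $28\eta K^2\|v_i\|$.*

**Proof**

Let the entering wires be $(q,y)$ and $(q',y')$. Put $\kappa=4K^2\|v_i\|$, $f=cs\,q_iy'$ and $f'=cs\,q_i'y$. Row $i$ of the flux of the first leaving wire is the transpose of

$$c^2q_iy+s^2q_i'y'+f+f' ,$$

so $\|f+f'\|\le2\kappa$. Also $\|f\|\|f'\|\le c^2s^2\kappa^2\le\kappa^2/4$. Hence

$$(\|f\|+\|f'\|)^2=(\|f\|-\|f'\|)^2+4\|f\|\|f'\|\le5\kappa^2 .$$

The matrix $|G|^T|G|$ has diagonal entries $1$ and off-diagonal entries $2|cs|$. The change in $v_i$ is $q_i\Delta y+q_i'\Delta y'$, whose norm is at most $\eta(2\kappa+2\|f\|+2\|f'\|)\le7\eta\kappa$. □

**Theorem 4.3**

*Let $Nu$ be sufficiently small. Apart from appending or discarding one row, a computed change alters the represented matrix in $O(mN)$ steps. If $V$ is $K$-good before a step, that step changes each $v_i$ by $O(NK^2u)\|v_i\|$.*

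**Proof**

By Theorem 2.3, a computed exchange is equivalent to moving $O(N)$ rotations by $O(Nu)$, performing an exact exchange, and moving $O(N)$ of the new rotations by $O(Nu)$. The exact exchange does not alter $V$. We move the rotations one at a time, and each move takes place with $z$ in one of the positions covered by Lemma 4.1. Replacing $G$ by $\tilde G$ changes the entering rows by $(\tilde G-G)^TGY$. This satisfies (4.4) with $\eta=O(Nu)$.

In Algorithm 3.1(b), let $Y$ be the two stored rows about to be rotated, and let $G$ be their exact annihilating rotation. The stored $\tilde G$ is within $O(u)$ of $G$. The computed rows are $GY+E$ with $|E|\le O(u)|G||Y|$. Thus $Y$ is replaced in the representation by $\tilde G^T(GY+E)$, and (4.4) holds with $\eta=O(u)$.

In Algorithm 3.2(c), the stored rows are $GY$. Undoing $G$ yields $Y+E$ with $|E|\le O(u)|G|^T|GY|$, and (4.4) holds again.

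In all cases Lemmas 4.1 and 4.2 give the bound. □

Note that zero rows of $V$ stay zero under these steps. We turn to the solution phase.

**Lemma 4.4**

*Suppose $R$ is nonsingular, $\|\Pi_j(R^TR)\|\le K$ for all $j$, and $\eta=N^2Ku$ is sufficiently small. Then the $\hat x$ computed by Algorithm 3.3 is the unique least squares solution for the equations $V\Omega^T(I+F)$, for some $F$ with $\|F\|=O(\eta)$.*

**Proof**

Each triangular solve is exact for a matrix $R+\Delta$ with $|\Delta|\le O(Nu)|R|$. Since

$$\|R^{-1}e_j\|\,\|e_j^TR\|=\|\Pi_j-\Pi_{j-1}\|\le2K,$$

we have $R+\Delta=R(I+R^{-1}\Delta)$ with $\|R^{-1}\Delta\|=O(\eta)$.

Let $w$ be the computed vector, and put $Z=V\Omega^T$, $f=\Omega R^Tw$ and $g=\Omega R^{-1}w$. Then

$$Z^TZg=f,\qquad f^Tg=w^Tw,\qquad \|f-e_N\|=O(\eta),$$

and the computed $\Omega y$ differs from $g$ by $O(\eta)\|g\|$. The vector $\hat g=(w^Tw)\,[-\hat x^T,\,1]^T$ therefore satisfies

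$$e_N^T\hat g=f^Tg,\qquad \|\hat g-g\|=O(\eta)\|g\| .$$

As in Kahan, Parlett and Jiang [17], define

$$F=\frac{(g-\hat g)\hat g^T}{\|\hat g\|^2}+\frac{f(e_N-f)^T}{\|f\|^2}\Big(I-\frac{\hat g\hat g^T}{\|\hat g\|^2}\Big).$$

Then $\|F\|=O(\eta)$ and $(I+F)\hat g=g$. The identity $e_N^T\hat g=f^Tg$ gives $(I+F)^Tf=e_N$. So $\hat Z=Z(I+F)$ has full column rank and $\hat Z^T\hat Z\hat g=e_N$. The first $n$ of these equations are the normal equations for $\hat x$. □

## 5. The Effect of Random Mixing

It remains to bound $K$. The rotation $\Omega$ does this for any fixed data. However, $V$ contains rounding errors that depend on $\Omega$, and when heavy equations are nearly dependent these errors can outweigh the light equations. We therefore need a bound that holds on a whole neighborhood. That is the purpose of the noise in Algorithm 3.1(a). We use the following result of Kelley and Meka [18, Lemma 1.6], which builds on an inequality of Kane.

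**Lemma 5.1**

*Let $f$ be a real polynomial of degree at most $D$, let $g$ be a standard normal vector, and let $0<\xi'<1$. With probability at least $1-\xi'$,*

$$\|\nabla^lf(g)\|\le\Lambda\|\nabla^{l-1}f(g)\|\qquad(1\le l\le D),\qquad \Lambda=O(D^3/\xi').$$

*Here $\|\nabla^lf\|^2$ is the sum of the squares of the partial derivatives of order $l$.*

On this event, the term of order $l$ in the Taylor expansion of $f(g+e)$ is at most $(\Lambda\|e\|)^l|f(g)|$ in modulus. Consequently

$$(5.1)\qquad |f(g+e)-f(g)|\le\tfrac13|f(g)|\qquad\text{whenever }\|e\|\le 1/(4\Lambda).$$

**Theorem 5.2**

*Fix a sequence of changes as in Theorem 1.1, and let $J=O(mt)$ be the total number of its patterns. There are $K\ge1$ and $0<\zeta\le1$ with*

$$K=O(N^6J^2/\xi^2),\qquad 1/\zeta=O(\sqrt m\,N^7J/\xi)$$

*such that the following holds with probability at least $1-3\xi/4$. For each change, $V$ is $K$-good whenever its equations satisfy*

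$$(5.2)\qquad \|v_i-v_i^\circ\|\le\zeta\delta\|z_i\|$$

*and its other rows are zero. Here $v_i^\circ$ is the exact value of the vector in Algorithm 3.1(a).*

**Proof**

In a pattern $(S,T,k)$ we may replace $k$ by $\min(k,|T|)$. Its Gram matrix $H$ then has rank at most $\rho=\min(N,|S|+k)$. It suffices to show, for $1\le j\le\rho$, that the leading block $H_{11}$ of order $j$ is nonsingular and that $\|\Pi_j(H)\|_F\le K$.

Let $\hat H$ be $H$ multiplied by the leading minor of order $k$ of $H_T$ (by $1$ if $k=0$). Its entries are polynomials of degree at most $2k+2$ in the entries of $V$. Thus

$$f_1=(\det\hat H_{11})^2,\qquad f_2=\big\|\operatorname{adj}(\hat H_{11})\,[\hat H_{11},\ \hat H_{12}]\big\|_F^2$$

are polynomials of degree at most $8N^2$, and $\|\Pi_j(H)\|_F^2=f_2/f_1$.

The polynomial $f_1$ is not identically zero. To see this, let $k$ rows in $T$ be $e_1,\dots,e_k$, let $\rho-k$ rows in $S$ be $e_{k+1},\dots,e_\rho$, and let the other rows vanish. Since the $v_i^\circ$ have a joint density, all the required minors are almost surely nonzero at the point $v_i=v_i^\circ$.

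*The bound at $v_i=v_i^\circ$.* The vectors $\Omega v_i^\circ=z_i+\delta\|z_i\|\Omega g_i$ are jointly independent of $\Omega$. Condition on them, so that $H_S^\circ=\Omega H_S\Omega^T$ and $H_T^\circ=\Omega H_T\Omega^T$ are fixed. Let $\omega_1,\dots,\omega_N$ be the columns of $\Omega$ and let $\Omega_k=[\omega_1,\dots,\omega_k]$. By (4.2),

$$H^\circ=\Omega H\Omega^T=H_S^\circ+H_T^\circ\Omega_k(\Omega_k^TH_T^\circ\Omega_k)^{-1}\Omega_k^TH_T^\circ$$

depends on $\Omega$ only through $\Omega_k$.

Let $k<l\le j$, and condition also on all of $\omega_1,\dots,\omega_j$ except $\omega_l$. This fixes $H^\circ$. Let $P$ be the orthogonal projector onto the span of the images of these $j-1$ columns under $(H^\circ)^{1/2}$, and put $X=(I-P)(H^\circ)^{1/2}$.

The first $j$ rows of $\Pi_j(H)$ are the coefficients in the regression of $(H^\circ)^{1/2}\Omega$ on its first $j$ columns. Row $l$ is therefore

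$$(X\omega_l)^TX\Omega\,/\,\|X\omega_l\|^2 .$$

Its norm is at most $\|X\|/\|X\omega_l\|\le1/|\varphi^T\omega_l|$, where $\varphi$ is a leading right singular vector of $X$.

Since $X$ annihilates the conditioned columns, $\varphi$ lies in their orthogonal complement. The vector $\omega_l$ is uniform on the unit sphere of that complement, so $|\varphi^T\omega_l|\le\theta$ has probability at most $\theta\sqrt N$. Take $\theta=\xi/(4JN^{5/2})$. Except with probability $\xi/4$, for all patterns and all $j$, rows $k+1,\dots,j$ of $\Pi_j(H)$ have norm at most $1/\theta$.

For patterns with $k=0$ this gives $\|\Pi_j\|_F\le\sqrt N/\theta$. In general the first $k$ rows of $H$ and $H_{S\cup T}$ agree. Thus $\Pi_j(H)=\Pi_j(H_{S\cup T})$ for $j\le k$, and the same bound applies.

For $j>k$, let $\Gamma$ be $\Pi_j(H)$ with its first $k$ rows set to zero. We have $\Pi_k\Pi_j=\Pi_k$ and $\Pi_k(\Pi_j-\Gamma)=\Pi_j-\Gamma$, and so

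$$\Pi_j=\Pi_k+\Gamma-\Pi_k\Gamma .$$

Hence $\|\Pi_j(H)\|_F\le3N/\theta^2$ in all cases.

*The bound on the neighborhood.* Now condition on $\Omega$ instead. There are at most $2JN$ polynomials $f_1,f_2$, and each is a polynomial in at most $m$ of the vectors $g_i$. Apply Lemma 5.1 to each with $D=8N^2$ and $\xi'=\xi/(4JN)$. Except with probability $\xi/2$, all of them satisfy (5.1), where $1\le\Lambda=O(N^7J/\xi)$.

Put $\zeta=1/(4\Lambda\sqrt m)$. A perturbation of the form (5.2) moves each $g_i$ by at most $\zeta$, so (5.1) applies. No $f_1$ vanishes. Applied first to $(T,\emptyset,0)$ and then to $(S,T,k)$, this shows that $H_T$ and $H$ are regular throughout the neighborhood. Moreover $f_2/f_1$ at most doubles. We may take $K=6N/\theta^2$. □

**Proof of Theorem 1.1**

By Markov's inequality, $\|g_i\|\le2\sqrt{tN/\xi}$ for all $i$, except with probability $\xi/4$. Assume this and the event of Theorem 5.2. By (3.1), any row that satisfies (5.2) also satisfies

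$$(5.3)\qquad \|v_i-\Omega^Tz_i\|\le\delta(\|g_i\|+1)\|z_i\|\le\tfrac12\varepsilon\|z_i\| .$$

In particular $\|v_i\|\le2\|z_i\|$.

When an equation is appended, its computed row is within $O(N^{3/2}u)\|z_i\|$ of $v_i^\circ$. There are $O(tmN)$ steps of the kind described in Theorem 4.3. As long as (5.2) holds and the initial triangles are zero, $V$ is $K$-good. The next step then keeps the zero rows zero and moves every other $v_i$ by $O(NK^2u)\|z_i\|$. By induction, (5.2) holds throughout if

$$(5.4)\qquad t\,m\,N^2K^2u\le c\,\zeta\delta$$

for a small absolute constant $c$. Since $2\le N\le m$ and $J=O(mt)$, condition (1.3) implies (5.4) when $C$ is large enough.

Suppose now that at least $N$ equations are present. The set $S$ of all of them gives a pattern $(S,\emptyset,0)$ of the latest change, with Gram matrix $R^TR$. The proof of Theorem 5.2 shows that this matrix is nonsingular, so Lemma 4.4 applies. Thus $\hat x$ is the exact solution for the equations $\hat z_i=(I+F)^T\Omega v_i$. By (5.4) we have $\|F\|\le\varepsilon/4$, and (5.3) yields (1.2). □

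## 6. Equality Constraints and Implementation Details

The precision in (1.3) does not depend on the weights. There is thus no longer a conflict between choosing $\mu$ large enough to enforce the constraints and keeping it small enough for stability.

**Corollary 6.1**

*In the setting of Theorem 1.1, suppose that the equations present at some time are the rows of $[A,\,b]$ and $\mu[B,\,d]$, more than $n$ in all. Suppose that $B$ has full row rank and smallest singular value $\sigma$, and that*

$$\varepsilon\,\|[B,\,d]\|_F\le\frac\sigma2,\qquad \mu\ge\frac{4\,\|[A,\,b]\|_F\,(\sigma+\|d\|)}{\varepsilon\sigma^2}.$$

*On the event of Theorem 1.1, $\hat x$ is the exact solution of an LSE problem in which every row of $[A,\,b]$ and $[B,\,d]$ is perturbed by at most $2\varepsilon$ times its norm.*

**Proof**

The vector $\hat x$ minimizes $\|\hat Ax-\hat b\|^2+\mu^2\|\hat Bx-\hat d\|^2$ for data that satisfy (1.2). It therefore minimizes $\|\hat Ax-\hat b\|$ subject to $\hat Bx=\hat B\hat x$.

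The smallest singular value of $\hat B$ is at least $\sigma/2$, so $\hat Bx_0=\hat d$ has a solution with $\|x_0\|\le1+2\|d\|/\sigma$. Comparing $\hat x$ with $x_0$ gives

$$\mu\|\hat B\hat x-\hat d\|\le\|\hat Ax_0-\hat b\|\le4\|[A,\,b]\|_F(1+\|d\|/\sigma).$$

Hence $\|\hat B\hat x-\hat d\|\le\varepsilon\sigma$. Every row of $B$ has norm at least $\sigma$, so replacing $\hat d$ by $\hat B\hat x$ is a further row-wise perturbation of relative size at most $\varepsilon$. □

When $A$ is fixed, as in the beam-forming problem, the tree is not needed.

**Corollary 6.2**

*Under the hypotheses of Theorem 1.1, its accuracy conclusion holds in each of the following cases with $O(n^2)$ storage and $O(n^2)$ operations per change.*

*(i) There are no deletions. The rows are preprocessed as in Algorithm 3.1(a) and passed, in any fixed order, through the Givens array of Gentleman and Kung. Solutions are computed by Algorithm 3.3.*

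*(ii) The rows of $[A,\,b]$ are inserted first and are never deleted. Weighted constraints are then inserted and deleted in any order, with at most $n$ present at a time.*

**Proof**

Use a single leaf whose list may hold all $m$ equations. A change still has $O(m)$ exchanges and $O(m)$ patterns, and the error analysis used nothing else about the size of a leaf. In case (i) there are no exchanges, and Algorithm 3.1(b) is the computation performed by the array. In case (ii) exchanges involve only the at most $n$ sweeps at the end of the list. Sweeps that are never used again need not be stored. □

The dependence on $t$ can be removed by the standard device of rebuilding in the background.

**Corollary 6.3**

*Let the sequence in Theorem 1.1 have any length, and let (1.3) hold with $t=3m$. With the same worst-case bounds on storage and operations, one can arrange that each individual solution computed while more than $n$ equations are present is an $\varepsilon$-solution with probability at least $1-\xi$.*

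**Proof**

Keep the original data of the current equations, and divide time into periods of $m$ changes. During each period, prepare a fresh copy of the structure for use in the next. Apply each change to this copy, unless it deletes an equation that the copy has not received. After each change, also insert one surviving older equation that the copy lacks, if there is one.

The copy is up to date at the end of the period, and it undergoes at most $3m$ changes in its lifetime. Theorem 1.1 applies to each copy separately, so all copies may share $\Omega$. The $O(mn)$ work of clearing storage for a copy is spread over an earlier period. □

We end with the limitations of these results.

* Our estimates use crude union bounds. Condition (5.4) holds when $u$ is a small multiple of $\varepsilon\xi^6/(n^{22}(mt)^7)$. This determines how the word length scales, but it gives no useful guarantee in double precision, and we report no experiments. Theorems 2.3 and 4.3 are deterministic and have factors of low degree, with $K^2$ in the role of a growth factor.
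* The perturbation in (1.2) is measured against the whole equation $[a_i^T,\,b_i]$, not against $a_i$ and $b_i$ separately.
* The mixing matrix is dense, so sparsity is not exploited.
* The theorem does not cover changes that are chosen in response to the rounding errors or the noise in earlier solutions.

## REFERENCES

[1] A.A. Anda and H. Park (1996), "Self-scaling fast rotations for stiff and equality-constrained linear least squares problems", Linear Algebra Appl., 234, 137–161.

[2] J.L. Aurentz, T. Mach, L. Robol, R. Vandebril and D.S. Watkins (2018), *Core-Chasing Algorithms for the Eigenvalue Problem*, SIAM, Philadelphia.

[3] G. Ballard, J. Demmel, I. Dumitriu and A. Rusciano (2019), "A generalized randomized rank-revealing factorization", arXiv preprint.

[4] J. Banks, J. Garza-Vargas, A. Kulkarni and N. Srivastava (2023), "Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time", Found. Comput. Math., 23, 1959–2047.

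[5] J.L. Barlow and S.L. Handy (1988), "The direct solution of weighted and equality constrained least-squares problems", SIAM J. Sci. Stat. Comput., 9, 704–716.

[6] J.L. Barlow and U.B. Vemulapati (1992), "A note on deferred correction for equality constrained least squares problems", SIAM J. Numer. Anal., 29, 249–256.

[7] Å. Björck, H. Park and L. Eldén (1994), "Accurate downdating of least squares solutions", SIAM J. Matrix Anal. Appl., 15, 549–568.

[8] A.J. Cox and N.J. Higham (1998), "Stability of Householder QR factorization for weighted least squares problems", in *Numerical Analysis 1997*, Pitman Research Notes in Mathematics 380, 57–73.

[9] A.J. Cox and N.J. Higham (1999), "Row-wise backward stable elimination methods for the equality constrained least squares problem", SIAM J. Matrix Anal. Appl., 21, 313–326.

[10] J.W. Daniel, W.B. Gragg, L. Kaufman and G.W. Stewart (1976), "Reorthogonalization and stable algorithms for updating the Gram-Schmidt QR factorization", Math. Comp., 30, 772–795.

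[11] J. Demmel, I. Dumitriu and O. Holtz (2007), "Fast linear algebra is stable", Numer. Math., 108, 59–91.

[12] J. Demmel, L. Grigori, M. Hoemmen and J. Langou (2012), "Communication-optimal parallel and sequential QR and LU factorizations", SIAM J. Sci. Comput., 34, A206–A239.

[13] K.V. Fernando and B.N. Parlett (1994), "Accurate singular values and differential qd algorithms", Numer. Math., 67, 191–229.

[14] W.M. Gentleman and H.T. Kung (1981), "Matrix triangularization by systolic arrays", Proc. SPIE, 298, 19–26.

[15] M. Ghadiri, R. Peng and S. Vempala (2023), "The bit complexity of efficient continuous optimization", Proc. 64th IEEE Symposium on Foundations of Computer Science.

[16] S. Jiang, B. Peng and O. Weinstein (2023), "The complexity of dynamic least-squares regression", Proc. 64th IEEE Symposium on Foundations of Computer Science.

[17] W. Kahan, B.N. Parlett and E. Jiang (1982), "Residual bounds on approximate eigensystems of nonnormal matrices", SIAM J. Numer. Anal., 19, 470–484.

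[18] Z. Kelley and R. Meka (2021), "Random restrictions and PRGs for PTFs in Gaussian space", arXiv:2103.14134.

[19] C.C. Paige (1980), "Error analysis of some techniques for updating orthogonal decompositions", Math. Comp., 34, 465–471.

[20] M.J.D. Powell and J.K. Reid (1969), "On applying Householder's method to linear least squares problems", Proc. IFIP Congress 1968.

[21] G.W. Stewart (1995), "On the stability of sequential updates and downdates", IEEE Trans. Signal Process., 43, 2642–2648.

[22] C. Van Loan (1985), "On the method of weighting for equality-constrained least-squares problems", SIAM J. Numer. Anal., 22, 851–864. Also Cornell Computer Science Technical Report TR 84-604.
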